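# A Short Proof of Antipin's Convergence Theorem for Equilibrium Problems with Coupled Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Antipin's differential prediction-type method is considered for convex equilibrium problems with a skew-symmetric objective and symmetric coupled constraints that are convex on the diagonal. As in his paper, Lipschitz conditions, a Lagrange multiplier and a bound on the predicted multipliers are assumed. In a weighted scalar product the method becomes a single equation for a monotone operator, and monotone convergence follows from one chain of inequalities. The admissible interval of steplengths grows by the factor $\sqrt2$.

## 1 Statement of problem

Let $\Omega_0\subseteq\mathbb R^n$ be non-empty, closed and convex, and let $\Phi:\mathbb R^n\times\mathbb R^n\to\mathbb R$ and $g:\mathbb R^n\times\mathbb R^n\to\mathbb R^m$ be given. The equilibrium problem with coupled constraints asks for a point $v^*$ with

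$$v^*\in\operatorname{Argmin}\{\Phi(v^*,w)\mid g(v^*,w)\le0,\ w\in\Omega_0\}.\tag{1.1}$$

Throughout, $\Phi$ is differentiable in $w$, $g$ is differentiable, and both are convex in $w\in\Omega_0$ for each $v\in\Omega_0$. Vector inequalities and convexity are understood componentwise. We write $\langle\cdot,\cdot\rangle$ for the Euclidean scalar product and $|\cdot|$ for the Euclidean or operator norm.

Antipin [1, Theorem 1] proved that a controlled system of differential equations converges monotonically to a solution of (1.1). He treated the iterative version in [2] and variational inequalities with coupled constraints in [3]. The system is a relative of Korpelevich's extragradient method [4]. A different continuous form of that method is studied in [5] under a condition of quasi-strong monotonicity type.

Two features separate Antipin's system from the usual extragradient scheme. Its primal-dual operator need not be monotone in the Euclidean scalar product, and its two predictions are computed one after the other. The proof in [1] estimates the primal and dual variables separately from four projection inequalities, joins the estimates by complementary slackness, and finishes with four convergent integrals. Here both features are dealt with before any estimate is made. What remains is two projection inequalities, one chain (4.7), and one residual.

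The ingredients have known sources. The differentiation of a symmetric function on the diagonal is Antipin's, and our weight $1/2$ already occurs in his Lyapunov function [1]. Property 2 is modelled on Rockafellar's monotone operator of a saddle function [6]. The test points in (4.6) are the standard ones of extragradient analysis [4], [7], of which [8, Proposition 1] is a concise discrete version. The last step is the usual Fejér–Opial argument [9]. The contribution of this note is the reduction of the system to the form (4.4), which lets these ideas be applied once and directly in continuous time. The proof quotes no lemma from these works.

## 2 Symmetry and gradient inequalities

The structural conditions of [1] are that, for all $v,w\in\Omega_0$,

$$\Phi(w,w)-\Phi(w,v)-\Phi(v,w)+\Phi(v,v)\ge0,\qquad g(v,w)=g(w,v),\tag{2.1}$$

and that

$$G(v)=g(v,v)\ \text{ is convex on }\Omega_0.\tag{2.2}$$

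A function $\Phi$ satisfying (2.1) is called skew-symmetric, or positive-semidefinite. Put

$$F(v)=\nabla_w\Phi(v,w)|_{w=v},\qquad A(v)=\nabla_wg(v,w)|_{w=v},$$

so that $A(v)$ is an $m\times n$ matrix.

Take $v,w\in\Omega_0$ and $h=w-v$. Since $g(v+sh,v)=g(v,v+sh)$ for $0\le s\le1$, both partial derivatives of $g$ at $(v,v)$ along $h$ equal $A(v)h$. The derivative of $G$ at $v$ along $h$ is therefore $2A(v)h$. A convex function lies above its tangents, which gives the following.

**Property 1.** *Under (2.1) and (2.2), for all $v,w\in\Omega_0$,*

$$\langle F(v),w-v\rangle\le\Phi(v,w)-\Phi(v,v),\qquad A(v)(w-v)\le\tfrac12\big(G(w)-G(v)\big).$$

## 3 Reduction to a monotone variational inequality

Let $K=\Omega_0\times\mathbb R^m_+$. We call $(v^*,p^*)\in K$ a *Kuhn–Tucker pair* if

$$\langle F(v^*)+A(v^*)^\top p^*,w-v^*\rangle\ge0,\qquad\langle G(v^*),q-p^*\rangle\le0\qquad\forall (w,q)\in K.\tag{3.1}$$

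This is system (4.8) of [1]. Denote the set of such pairs by $Z^*$.

The first inequality says that $v^*$ minimizes the convex function $\Phi(v^*,\cdot)+\langle p^*,g(v^*,\cdot)\rangle$ on $\Omega_0$. The second says that $g(v^*,v^*)\le0$ and $\langle p^*,g(v^*,v^*)\rangle=0$. Hence $\Phi(v^*,v^*)\le\Phi(v^*,w)$ whenever $w\in\Omega_0$ and $g(v^*,w)\le0$, so $v^*$ solves (1.1).

We assume $Z^*\ne\emptyset$. In [1] this is secured in Section 4 by a regularity condition at a solution, such as Slater's. It is not repeated in the theorem there, but that theorem asserts convergence to a pair in $Z^*$ and so presupposes it. Remark 1 below shows that it cannot be omitted.

For $z=(v,p)$ and $u=(w,q)$ define

$$[z,u]=\langle v,w\rangle+\tfrac12\langle p,q\rangle,\qquad\|z\|^2=[z,z],\qquad T(z)=\big(F(v)+A(v)^\top p,\ -G(v)\big).$$

Since $w$ and $q$ vary independently, (3.1) is equivalent to

$$[T(z^*),u-z^*]\ge0\qquad\forall u\in K.\tag{3.2}$$

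For $z,u\in K$, Property 1 and $p\ge0$ give

$$[T(z),u-z]\le\Phi(v,w)-\Phi(v,v)+\tfrac12\langle p,G(w)\rangle-\tfrac12\langle q,G(v)\rangle.$$

Add the same inequality with $z$ and $u$ interchanged. The terms with $G$ cancel, and (2.1) leaves $[T(z)-T(u),z-u]\ge0$. Thus $T$ is monotone on $K$ in the weighted scalar product. Taking $u=z^*$ and using (3.2), we obtain

**Property 2.** *Under (2.1) and (2.2), $[T(z),z-z^*]\ge0$ for all $z\in K$ and $z^*\in Z^*$.*

## 4 Convergence of the prediction-type method

Let $\pi_{\Omega_0}$ and $\pi_+$ be the Euclidean projections onto $\Omega_0$ and $\mathbb R^m_+$. The process (5.2) of [1], with steplength $\alpha>0$, is

$$\begin{aligned}
\bar p&=\pi_+\big(p+\alpha G(v)\big),&\bar v&=\pi_{\Omega_0}\big(v-\alpha(F(v)+A(v)^\top\bar p)\big),\\
\dot p+p&=\pi_+\big(p+\alpha G(\bar v)\big),\quad&\dot v+v&=\pi_{\Omega_0}\big(v-\alpha(F(\bar v)+A(\bar v)^\top\bar p)\big).
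\end{aligned}\tag{4.1}$$

A trajectory is a continuously differentiable solution $z(t)=(v(t),p(t))$ on $[t_0,\infty)$. Its initial point need not lie in $K$. As in [1, (5.3), (5.4)], we require for $v\in\Omega_0$ and $w\in\mathbb R^n$ that

$$|F(w)-F(v)|\le L_F|w-v|,\quad|A(w)-A(v)|\le L_A|w-v|,\quad|G(w)-G(v)|\le L_G|w-v|.\tag{4.2}$$

We also keep the bound $|\bar p|\le C_0$ imposed there, and set

$$L^2=(L_F+C_0L_A)^2+\tfrac12L_G^2.\tag{4.3}$$

The proof in [1] requires $\alpha L<1/\sqrt2$. The theorem there also assumes that $p(t)$ is bounded, which we do not need.

**Theorem 1.** *Let $\Phi$, $g$, $\Omega_0$ be as in Section 1, let (2.1), (2.2) and (4.2) hold, and let $Z^*\ne\emptyset$. Let $z(t)$ be a trajectory of (4.1) with $|\bar p(t)|\le C_0$ for all $t$, and let $\alpha L<1$. Then*

$$\|z(t)-z^*\|^2=|v(t)-v^*|^2+\tfrac12|p(t)-p^*|^2$$

*is non-increasing for every $z^*\in Z^*$, and $z(t)$ converges to a point of $Z^*$. In particular, $v(t)$ converges to a solution of (1.1).*

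**Proof.** Because $K$ is a product, the projection onto $K$ in the norm $\|\cdot\|$ is $\pi=(\pi_{\Omega_0},\pi_+)$. Put $\bar z=(\bar v,\bar p)$ and $S=T(v,\bar p)$. The second component of $T$ does not depend on the multiplier, so (4.1) reads

$$\bar z=\pi(z-\alpha S),\qquad z+\dot z=\pi\big(z-\alpha T(\bar z)\big).\tag{4.4}$$

Split the velocity as $\dot z=x+y$, where $x=\bar z-z$ and $y=z+\dot z-\bar z$. The vectors $S$ and $T(\bar z)$ contain the same multiplier $\bar p$, so (4.2) and (4.3) give

$$\|S-T(\bar z)\|\le L|\bar v-v|\le L\|x\|.\tag{4.5}$$

Fix $z^*\in Z^*$. The point $b=\pi(a)$ is characterized in $K$ by $[b-a,u-b]\ge0$ for all $u\in K$. Take $u=z+\dot z$ for the first projection in (4.4) and $u=z^*$ for the second:

$$[x+\alpha S,\,y]\ge0,\qquad[\dot z+\alpha T(\bar z),\,z+\dot z-z^*]\le0.\tag{4.6}$$

Now apply, in this order, the second inequality of (4.6), Property 2 at $\bar z$, the first inequality of (4.6), and (4.5) together with $[a,y]\le\frac12\|a\|^2+\frac12\|y\|^2$:

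$$\begin{aligned}
[\dot z,\,z+\dot z-z^*]&\le-\alpha[T(\bar z),\,y+\bar z-z^*]\\
&\le-\alpha[T(\bar z),\,y]\\
&\le[x,y]+\alpha[S-T(\bar z),\,y]\\
&\le[x,y]+\tfrac12\alpha^2L^2\|x\|^2+\tfrac12\|y\|^2\\
&=\tfrac12\|\dot z\|^2-\tfrac12(1-\alpha^2L^2)\|x\|^2.
\end{aligned}\tag{4.7}$$

The left-hand side equals $\frac12\frac d{dt}\|z-z^*\|^2+\|\dot z\|^2$. Therefore

$$\frac d{dt}\|z-z^*\|^2\le-(1-\alpha^2L^2)\,\|\bar z-z\|^2.\tag{4.8}$$

So the distance to every point of $Z^*$ is non-increasing, and $z(t)$ is bounded. Also $\inf_t\|\bar z(t)-z(t)\|=0$, since otherwise (4.8) would make $\|z-z^*\|^2$ negative. Hence there are times $t_k$ at which $z(t_k)$ and $\bar z(t_k)$ tend to a common limit $z'\in K$.

By (4.2), $T$ is continuous at $z'$, so the first equation of (4.4) gives $z'=\pi(z'-\alpha T(z'))$. By the characterization of $\pi$, this is (3.2) for $z'$, that is, $z'\in Z^*$. The function $\|z(t)-z'\|$ is then non-increasing and has infimum zero, so $z(t)\to z'$. ∎

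The following remarks concern the hypotheses and are not used in the proof.

**Remark 1.** Solvability of (1.1) cannot replace $Z^*\ne\emptyset$. Take $\Omega_0=\mathbb R$, $\Phi(v,w)=w$ and $g(v,w)=(v-w)^2$. Every $v$ solves (1.1), because $w=v$ is the only admissible point. Here $F=1$ and $A=G=0$. All other hypotheses hold for the trajectory $v(t)=-\alpha t$, $p(t)=0$, which diverges.

**Remark 2.** The condition $\alpha L<1$ cannot be relaxed to $\alpha L\le1$. Take $\Omega_0=\mathbb R$, $\Phi(v,w)=w^2/2$, $g=-1$ and $\alpha=L=1$. The point $(v,p)=(1,0)$ is stationary for (4.1), while the only solution of (1.1) is $0$.

**Remark 3.** The bound on $\bar p$ is automatic for small $\alpha$. Fix $z^*\in Z^*$ and put $r(t)=|p^*|+2\|z(t)-z^*\|$. Choose any $C_0>r(t_0)$, and then $\alpha$ with $\alpha L<1$. Since $p^*=\pi_+(p^*+\alpha G(v^*))$ and $\alpha L_G<\sqrt2$,

$$|\bar p|\le|p^*|+|p-p^*|+\sqrt2\,|v-v^*|\le r(t).$$

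If $r$ reached $C_0$ for the first time at $t_1$, then (4.8) would hold on $[t_0,t_1]$ and give $r(t_1)\le r(t_0)<C_0$, a contradiction. Thus $|\bar p(t)|<C_0$ for all $t$, and Theorem 1 applies without any boundedness assumption on the trajectory.

## References

[1] A.S. Antipin, Differential equations for equilibrium problems with coupled constraints, Nonlinear Analysis 47, 1833–1844, 2001.

[2] A.S. Antipin, A gradient-type method for the equilibrium programming problem with coupled constraints, Yugoslav Journal of Operations Research 10, 163–184, 2000.

[3] A.S. Antipin, Solving variational inequalities with coupling constraints with the use of differential equations, Differential Equations 36, 1587–1596, 2000.

[4] G.M. Korpelevich, The extragradient method for finding saddle points and other problems, Ekonomika i Matematicheskie Metody 12, 747–756, 1976 (in Russian).

[5] S. Arefizadeh, K. Garg, A. Nedić, On fixed-time stability of continuous dynamics for non-monotone variational inequalities, arXiv:2606.21573, 2026.

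[6] R.T. Rockafellar, Monotone operators associated with saddle-functions and minimax problems, Proc. Sympos. Pure Math. 18, Part 1, 241–250, 1970.

[7] A. Nemirovski, Prox-method with rate of convergence O(1/t) for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems, SIAM J. Optim. 15, 229–251, 2004.

[8] M.B. Cohen, A. Sidford, K. Tian, Relative Lipschitzness in extragradient methods and a direct recipe for acceleration, arXiv:2011.06572, 2020.

[9] Z. Opial, Weak convergence of the sequence of successive approximations for nonexpansive mappings, Bull. Amer. Math. Soc. 73, 591–597, 1967.
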